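\documentclass[11pt,letterpaper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\setR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\conv}{conv}

\title{A short proof that the matching polytope\\ has exponential extension complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{extension complexity} of a polytope is the least number of facets of a polyhedron that projects onto it. Rothvo{ss} showed that it is $2^{\Omega(n)}$ for the perfect matching polytope of the complete $n$-node graph. His proof and its information-theoretic successors analyze the parts of a factorization of the slack matrix that look nearly uniform, and then have to control all the other parts.

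We give an elementary proof that makes no such distinction. One inequality on five nodes holds for every rank-one term of the factorization. Summing it over the terms leads to the explicit lower bound $e^{(n-8)/800}$. The same five nodes also yield the inapproximability theorem of Braun and Pokutta.
\end{abstract}

\section{Introduction}

A polytope $P$ with many facets can be the projection of a polyhedron with few, and then a small linear program optimizes over $P$. The least number of facets of a polyhedron that has $P$ as a linear image is the \emph{extension complexity} $\xc(P)$. Yannakakis~\cite{Yan91} related this number to non-negative matrix factorizations and ruled out small \emph{symmetric} formulations for matchings and traveling salesman tours. For tours, Fiorini, Massar, Pokutta, Tiwary and de Wolf~\cite{FMPTW15} removed the symmetry assumption by proving an exponential bound for the correlation polytope. Kaibel and Weltge~\cite{KW15} later found a very short proof of that bound.

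Both proofs look only at which slacks are zero, and for matchings this information cannot give more than $O(n^4)$~\cite{Yan91}. The polytopes in question are
\begin{align*}
 P_{PM}(n) &= \conv\{\chi_M \mid M \text{ is a perfect matching in } K_n\},\\
 P_{M}(n) &= \conv\{\chi_M \mid M \text{ is a matching in } K_n\},
\end{align*}
where $\chi_M$ is the characteristic vector of $M$. Rothvo{ss}~\cite{Rot17} proved $\xc(P_{PM}(n)) \geq 2^{\Omega(n)}$ by extending the corruption argument of Razborov~\cite{Raz92}. This is tight up to the constant in the exponent. Braun and Pokutta~\cite{BP15} recast the proof in terms of mutual information and extended it to approximations, and Sinha~\cite{Sin18} determined the trade-off between size and approximation factor. An entropy proof also appears in the book of Rao and Yehudayoff~\cite{RY20}. A recent preprint~\cite{Ope26} obtains an exponential bound even for semidefinite formulations, using parity systems on expanders; see also the discussion in~\cite{PP26}.

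Kaibel and Weltge asked whether the lower bound for matchings has a proof about as simple as theirs.

\subsection{Our contribution}

We give a short proof of the theorem of Rothvo{ss}, with an explicit constant.

\begin{theorem}\label{thm:main}
For every even $n \geq 10$ one has $\xc(P_{PM}(n)) \geq e^{(n-8)/800}$.
\end{theorem}

The only outside tools are LP duality and Jensen's inequality. We hide $m = \Theta(n)$ random bits in an odd set and a matching. A formulation with $r$ inequalities then produces a label in $\{1,\ldots,r\}$ from which each bit can be guessed with probability $\frac{11}{20}$. This forces $r$ to be exponential in $m$.

Much of the setup comes from earlier work. The random partition, with a core of size three that can be exchanged with a block, is due to Rothvo{ss}. Closest to us is Sinha~\cite[Section~2.2]{Sin18}, who already uses blocks of size two and an intersecting family among the ten ways to split five nodes. Giving each block to one side by a coin flip goes back to~\cite{Raz92,BJKS04}. Sampling a rank-one term and asking what it reveals is the approach of Braverman and Moitra~\cite{BM13}. Both devices were applied to matchings in~\cite{BP15}.

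The new step is Lemma~\ref{lem:five}. The proofs in~\cite{Rot17,BP15,Sin18} apply the combinatorics of matchings to those rectangles, or rank-one terms, that are nearly unbiased on a block. Much of their length goes into making this precise and bounding the exceptions. Lemma~\ref{lem:five} holds for \emph{every} term, however biased or small, so we can just add it up. Hence we need no good, bad and small cases, no entropy estimates and no error parameters. It also helps to work with $P_M$ in place of $P_{PM}$, since each block then becomes a single edge.

Sections~\ref{sec:approach} and~\ref{sec:advantage} contain the complete proof. Section~\ref{sec:approx} is an add-on that recovers the theorem of Braun and Pokutta.

\section{Our approach}\label{sec:approach}

We begin with two standard facts and include their proofs. The first is one direction of the factorization theorem of Yannakakis~\cite{Yan91}.

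\begin{lemma}\label{lem:factor}
Let $P$ be a polytope and $r = \xc(P)$. There are vectors $f(c) \in \setR^r_{\geq 0}$ for all linear functions $c$, and $g(x) \in \setR^r_{\geq 0}$ for all $x \in P$, such that $\max_P c - c(x) = \langle f(c), g(x)\rangle$.
\end{lemma}
\begin{proof}
Write $P = \pi(Q)$, where $\pi$ is affine and $Q = \{y \mid By \leq d\}$ has $r$ inequalities. LP duality gives a vector $f(c) \geq 0$ with $\max_P c - c(\pi(y)) = \langle f(c), d - By\rangle$ for all $y$. For $x \in P$, pick $y \in Q$ with $\pi(y) = x$ and set $g(x) := d - By$.
\end{proof}

The second fact says that a label which helps to guess many independent bits must have many possible values. It is a form of the bound for classical random access codes~\cite{ANTV02}. All our random variables take finitely many values, and $[r] := \{1,\ldots,r\}$.

\begin{lemma}\label{lem:guess}
Let $z \in \{0,1\}^m$ be uniform, let $T$ be independent of $z$, and let $L \in [r]$ be any random variable. Let $\gamma > 0$, and suppose that for each $i \in [m]$ there is a $0/1$-valued function $\phi_i$ with $\Pr[\phi_i(T,L) \neq z_i] \leq \frac12 - \gamma$. Then $r \geq e^{2\gamma^2 m}$.
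\end{lemma}
\begin{proof}
Let $X_\ell := \sum_{i=1}^m (-1)^{z_i + \phi_i(T,\ell)}$ and $\lambda := 2\gamma$. For a fixed $\ell \in [r]$, this is a sum of $m$ independent uniform signs. On the other hand, $\E[X_L] \geq \lambda m$ by assumption. By Jensen's inequality,
\[
 e^{\lambda^2 m} \leq \E[e^{\lambda X_L}] \leq \sum_{\ell=1}^r \E[e^{\lambda X_\ell}] = r (\cosh\lambda)^m \leq r\, e^{\lambda^2 m/2}. \qedhere
\]
\end{proof}

We now turn to matchings. Fix $m \geq 1$, consider the complete graph on $2m+3$ nodes, and let $r := \xc(P_M(2m+3))$. We view edges as two-element sets and write $E(U)$ for the set of edges inside a node set $U$. If $|U|$ is odd, then the maximum of $\sum_{e \in E(U)} x_e$ over the matching polytope is $\frac{|U|-1}{2}$. So Lemma~\ref{lem:factor} gives non-negative functions $f_\ell, g_\ell$ such that
\begin{equation}\label{eq:slack}
 S(U,M) := \frac{|U|-1}{2} - |M \cap E(U)| = \sum_{\ell=1}^r f_\ell(U)\, g_\ell(M)
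\end{equation}
for all odd sets $U$ and all matchings $M$. We generate $T$, $z$ and $L$ as follows (see Figure~\ref{fig:experiment}).
\begin{itemize}
\item \emph{The partition.} Pick a uniformly random sequence $e_1,\ldots,e_m$ of disjoint edges, and color each of them red or blue by an independent fair coin. Let $T$ be this colored sequence, and let $H$ be the set of the three uncovered nodes.
\item \emph{The bits.} Pick $z \in \{0,1\}^m$ uniformly and independently of $T$. Store the red bits in an odd set and the blue bits in a matching:
\begin{align*}
 U &:= H \cup \bigcup \{e_i \mid e_i \text{ is red and } z_i = 1\},\\
 M &:= \{e_1,\ldots,e_m\} \setminus \{e_i \mid e_i \text{ is blue and } z_i = 1\}.
\end{align*}
\item \emph{The label.} The matching $M$ pairs up the nodes of $U \setminus H$ and does not touch $H$, so $S(U,M) = 1$. By~\eqref{eq:slack}, we can therefore draw $L \in [r]$ with
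\[
 \Pr[L = \ell \mid T,z] = f_\ell(U)\, g_\ell(M).
\]
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}
 \draw[rounded corners,fill=gray!20] (-1.4,-0.35) rectangle (2.6,1.35);
 \node at (-1.05,0.5) {$U$};
 \draw[red,line width=1.5pt] (2,0) -- (2,1);
 \draw[red,line width=1.5pt] (4,0) -- (4,1);
 \draw[blue,line width=1.5pt] (6,0) -- (6,1);
 \draw[blue,dotted,line width=1pt] (8,0) -- (8,1);
 \foreach \x in {2,4,6,8} {\fill (\x,0) circle (2.2pt); \fill (\x,1) circle (2.2pt);}
 \fill (-0.4,0) circle (2.2pt); \fill (0.6,0) circle (2.2pt); \fill (0.1,1) circle (2.2pt);
 \node at (0.1,-0.75) {$H$};
 \node[align=center] at (2,-0.95) {red\\ $z_i=1$};
 \node[align=center] at (4,-0.95) {red\\ $z_i=0$};
 \node[align=center] at (6,-0.95) {blue\\ $z_i=0$};
 \node[align=center] at (8,-0.95) {blue\\ $z_i=1$};
\end{tikzpicture}
\caption{The four cases for an edge $e_i$. The solid edges belong to $M$.}
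\label{fig:experiment}
\end{figure}

\begin{lemma}\label{lem:advantage}
For each $i \in [m]$ there is a $0/1$-valued function $\phi_i$ with $\Pr[\phi_i(T,L) \neq z_i] \leq \frac{9}{20}$.
\end{lemma}

We prove this in the next section, and first deduce the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m := \lfloor \frac{n-6}{4} \rfloor \geq \frac{n-8}{4}$ and fix a set $V$ of $2m+3 \leq \frac n2$ nodes of $K_n$. Every matching in $E(V)$ extends to a perfect matching of $K_n$ with no further edge in $E(V)$: match the uncovered nodes of $V$ to nodes outside $V$, and pair up the rest. So the projection of $P_{PM}(n)$ to the coordinates in $E(V)$ is $P_M(2m+3)$. Lemmas~\ref{lem:advantage} and~\ref{lem:guess}, with $\gamma = \frac1{20}$, give $\xc(P_{PM}(n)) \geq r \geq e^{m/200} \geq e^{(n-8)/800}$.
\end{proof}

\section{The guessing advantage}\label{sec:advantage}

The proof of Lemma~\ref{lem:advantage} takes place on the five nodes of $H \cup e_i$. We first prove an inequality for a single rank-one term and then sum it over all terms.

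\subsection{An inequality on five nodes}

\begin{lemma}\label{lem:five}
Let $C$ be a set of five nodes. Let $a,b$ and $a_e,b_e$ for $e \in E(C)$ be non-negative numbers such that $a_e b_{e'} = 0$ whenever $e$ and $e'$ are disjoint. Then
\[
 \sum_{e \in E(C)} \Big( \min\{a_e b_e,\, a b_e\} + \min\{a_e b_e,\, a_e b\} \Big) \leq \sum_{e \in E(C)} a_e b_e + 4ab.
\]
\end{lemma}
\begin{proof}
Let $\bar a_e := \min\{a_e,a\}$ and $\bar b_e := \min\{b_e,b\}$. The summand on the left is $\bar a_e b_e + a_e \bar b_e$. Expanding $(a_e - \bar a_e)(b_e - \bar b_e) \geq 0$ gives
\begin{equation}\label{eq:expand}
 \bar a_e b_e + a_e \bar b_e \leq a_e b_e + \bar a_e \bar b_e.
\end{equation}
By assumption, no two edges with $\bar a_e \bar b_e > 0$ are disjoint. These edges thus form a star or a triangle, and there are at most four of them. Hence $\sum_e \bar a_e \bar b_e \leq 4ab$.
\end{proof}

\subsection{Summing over the labels}

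\begin{proof}[Proof of Lemma~\ref{lem:advantage}]
Condition throughout on the edges $e_j$ with $j \neq i$ and on their colors. They are part of $T$, so we may define $\phi_i$ separately for each outcome. Let $C$ be the set of the five nodes that these edges do not cover. The edge $e_i \in E(C)$, its color and the bits $z_1,\ldots,z_m$ are still uniform and independent, and $H = C \setminus e_i$.

The set $U' := U \setminus C$ depends only on the red bits $z_j$ with $j \neq i$. The matching $M' := M \setminus \{e_i\}$ depends only on the blue bits $z_j$ with $j \neq i$. So $U'$ and $M'$ are independent. Moreover, $U'$ is always a union of edges of $M'$. Hence $S(U' \cup X, M' \cup Y) = S(X,Y)$ for every odd set $X \subseteq C$ and every matching $Y \subseteq E(C)$. Taking expectations in~\eqref{eq:slack}, we get
\[
 \sum_{\ell=1}^r \E[f_\ell(U' \cup X)] \cdot \E[g_\ell(M' \cup Y)] = S(X,Y).
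\]
For $\ell \in [r]$ and $e \in E(C)$, abbreviate
\begin{align*}
 a^\ell &:= \E[f_\ell(U' \cup C)], & a^\ell_e &:= \E[f_\ell(U' \cup (C \setminus e))],\\
 b^\ell &:= \E[g_\ell(M')], & b^\ell_e &:= \E[g_\ell(M' \cup \{e\})].
\end{align*}
The choices $(X,Y) = (C \setminus e,\{e\})$, $(C,\emptyset)$ and $(C \setminus e,\{e'\})$ give
\begin{equation}\label{eq:sums}
 \sum_\ell a^\ell_e b^\ell_e = 1, \qquad \sum_\ell a^\ell b^\ell = 2, \qquad \sum_\ell a^\ell_e b^\ell_{e'} = 0 \quad \text{if } e \cap e' = \emptyset.
\end{equation}
All terms are non-negative, so the last equation shows that Lemma~\ref{lem:five} applies for each $\ell$.

The triple consisting of $e_i$, its color and $z_i$ has $10 \cdot 2 \cdot 2 = 40$ equally likely values, and it is independent of $(U',M')$. So the probability that $e_i = e$ and $L = \ell$, jointly with a given color and bit, is $\frac1{40}$ times the corresponding entry of this table:
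\[
 \begin{array}{c|cc}
  & z_i = 0 & z_i = 1 \\ \hline
  \rule{0pt}{2.8ex} e_i \text{ red} & a^\ell_e b^\ell_e & a^\ell b^\ell_e \\[2pt]
  e_i \text{ blue} & a^\ell_e b^\ell_e & a^\ell_e b^\ell
 \end{array}
\]
The pair $(T,L)$ determines $e$, $\ell$ and the row. Let $\phi_i$ be the value of $z_i$ with the larger entry in that row, breaking ties arbitrarily. Then the smaller entries account for the errors. By Lemma~\ref{lem:five} and~\eqref{eq:sums},
\begin{align*}
 \Pr[\phi_i(T,L) \neq z_i]
 &= \frac1{40} \sum_{\ell=1}^r \sum_{e \in E(C)} \Big( \min\{a^\ell_e b^\ell_e,\, a^\ell b^\ell_e\} + \min\{a^\ell_e b^\ell_e,\, a^\ell_e b^\ell\} \Big)\\
 &\leq \frac1{40} \sum_{\ell=1}^r \Big( \sum_{e \in E(C)} a^\ell_e b^\ell_e + 4 a^\ell b^\ell \Big)
 = \frac{10 + 4 \cdot 2}{40} = \frac9{20}. \qedhere
\end{align*}
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Inapproximability of the matching polytope}\label{sec:approx}

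We used the zeros of $S$ only to count intersecting edges in Lemma~\ref{lem:five}. A weighted version of that count lets us handle approximate formulations too. Below, $\sum_{e \cap e' = \emptyset}$ runs over the $30$ ordered pairs of disjoint edges in a five-node set $C$.

\begin{lemma}\label{lem:robust}
For all $x,y \in [0,1]^{E(C)}$ one has $\sum_e x_e y_e \leq 4 + \frac13 \sum_{e \cap e' = \emptyset} x_e y_{e'}$.
\end{lemma}
\begin{proof}
Both sides are affine in each single variable, so we may assume that $x$ and $y$ are $0/1$ vectors. Let $F := \{e \mid x_e = y_e = 1\}$, and write $d(F)$ for the number of unordered pairs of disjoint edges in $F$. It suffices to show $|F| \leq 4 + \frac23 d(F)$.

Let $Z \subseteq E(C)$ be a $5$-cycle. Deleting one edge from each disjoint pair in $F \cap Z$ leaves pairwise intersecting edges of $Z$, and there are at most two of those. Thus $|F \cap Z| \leq 2 + d(F \cap Z)$. The cycle contains $5$ of the $10$ edges and $5$ of the $15$ disjoint pairs. By symmetry, averaging over all $Z$ gives $\frac12 |F| \leq 2 + \frac13 d(F)$.
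\end{proof}

\begin{theorem}\label{thm:approx}
Let $\varepsilon \geq 0$ and let $K$ be a polytope with $P_M(n) \subseteq K \subseteq (1+\varepsilon) P_M(n)$. If $m \geq 1$ is an integer with $2m+3 \leq n$ and $\rho := \varepsilon(m+1) < \frac12$, then
\[
 \xc(K) + 1 \geq e^{(1-2\rho)^2 m/450}.
\]
\end{theorem}
\begin{proof}
Consider only odd sets and matchings within a fixed set of $2m+3$ nodes. For such a set $U$, the maximum of $\sum_{e \in E(U)} x_e$ over $K$ is at most $\frac{|U|-1}{2} + \rho$. Apply Lemma~\ref{lem:factor} to $K$ and add one term, depending only on $U$, for the gap between these two numbers. This writes $S + \rho$ in the form~\eqref{eq:slack} with $r := \xc(K)+1$ terms.

Repeat the argument, now drawing $L = \ell$ with probability $f_\ell(U) g_\ell(M)/(1+\rho)$. The factor $\frac1{40}$ becomes $\frac{1}{40(1+\rho)}$, and the three sums in~\eqref{eq:sums} become $1+\rho$, $2+\rho$ and $\rho$. Inequality~\eqref{eq:expand} still holds. In place of the last step of Lemma~\ref{lem:five} we use
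\[
 \sum_e \bar a_e \bar b_e \leq 4ab + \frac13 \sum_{e \cap e' = \emptyset} a_e b_{e'}.
\]
This is trivial if $ab = 0$. Otherwise it follows from Lemma~\ref{lem:robust} with $x_e = \bar a_e/a$ and $y_e = \bar b_e/b$. Summing over the labels gives
\[
 \Pr[\phi_i(T,L) \neq z_i] \leq \frac{10(1+\rho) + 4(2+\rho) + 10\rho}{40(1+\rho)} = \frac12 - \frac{1-2\rho}{20(1+\rho)}.
\]
So Lemma~\ref{lem:guess} applies with $\gamma = \frac{1-2\rho}{30}$.
\end{proof}

For $\varepsilon = \frac{\alpha}{n}$ with a fixed $0 < \alpha < 1$, take $m = \lfloor \frac{n-3}{2} \rfloor$. Then $2\rho \leq \alpha$, and we obtain the bound $\xc(K) \geq 2^{\Omega(n)}$ of Braun and Pokutta~\cite{BP15}. For larger $\varepsilon$, taking $m$ as large as possible subject to $\rho \leq \frac14$ gives the bound $2^{\Omega(\min\{n,1/\varepsilon\})}$ of~\cite{Rot17}. We do not recover the sharper bound of Sinha~\cite{Sin18} for $\varepsilon \gg \frac1n$.

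The guessing advantage vanishes at $\rho = \frac12$, and no larger gadget could move this threshold. Indeed, $2S(U,M)+1$ is the number of nodes of $U$ that $M$ leaves uncovered plus the number of edges of $M$ that leave $U$. So $S + \frac12$ is a sum of $n + \binom n2$ non-negative rank-one terms.

\end{document}
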